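\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumerate}
\usepackage{natbib}

\newcommand{\E}{\mathrm{E}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\pr}{^{\prime}}
\newcommand{\id}{\mathrm{I}}
\renewcommand{\P}{\mathbf{P}\!}
\renewcommand{\sp}{\mathrm{sp}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\y}{\bm{y}}
\newcommand{\pf}{\noindent{\bfseries Proof.} }
\newcommand{\epf}{\hfill$\blacksquare$\bigskip}
\newtheorem{propn}{Proposition}

\begin{document}

\title{\bf How Much Type II Power Can a Test of a Type III* Hypothesis Have?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In unbalanced ANOVA, Type III tests are chosen because they keep their level whatever the interactions are, and Type II tests because they have more power when there are none. This paper determines how far one test can do both, in the normal linear model with constant variance and at levels $\alpha\leq 0.05$. Level is required on the whole Type III* hypothesis, and power is measured in the reduced model that omits the containing effects. Let $d$ be the largest fraction of non-centrality that Type III* loses there. The full power of the reduced-model $F$-test, with $\nu$ and $m$ degrees of freedom, is attainable if and only if $d\leq\nu/(\nu+m)$. In every design a possibly randomized test comes within $C_\alpha d^2$ of that power, and the exponent is sharp. The best attainable average power is found exactly in the limit of many effective degrees of freedom. Finally, an explicit statistic has the same null distribution as the Type III* $F$-statistic and is stochastically larger throughout the reduced model, strictly so wherever Type III* loses non-centrality.
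\end{abstract}

\newpage
\section{Introduction}

\citet{Yates1934} described two exact analyses of main effects for unequal cell sample sizes. The method of fitting constants is the efficient one when interactions are absent. The method of weighted squares of means tests equality of unweighted marginal means whether they are absent or not. With the GLM procedure of SAS \citep{Goodnight1976} these became Type II and Type III, and users have had to choose between them ever since.

Each side has a sound argument. Type III hypotheses do not depend on the positive cell sample sizes, while Type II hypotheses generally do if there is interaction. On the other hand, \citet{Nelder1977} and \citet{Venables2000} questioned the interest of main effects in the presence of interaction, and \citet{Langsrud2003} recommended Type II for its greater power in the absence of interaction. Choosing by a preliminary test of interaction need not preserve the nominal level; see \citet{Kabaila2009} and the references there.

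\citet{LaMotte2020,LaMotte2024} supplied a mathematical basis for the comparison. He formulated the Type III construction explicitly, called that formulation Type III*, and established what it tests in general models, including those with empty cells and covariates. Its degrees of freedom equal those of Type II. Among sums of squares that test exclusively the same functions, it has the greatest non-centrality and the fewest degrees of freedom.

It is natural to infer that the lower power of Type III is the necessary price of its hypothesis. That does not follow, because the optimality is among numerator sums of squares. The objective of this paper is to find the actual price. A test will be required to keep its level on the entire Type III* hypothesis, as one side asks. It will be judged by its power when the containing effects are absent, as the other side asks.

The answers concern normal linear models with constant variance and levels $\alpha\leq0.05$. They depend on the design only through degrees of freedom and the fractions $d_1\geq\cdots\geq d_\nu$ of non-centrality that Type III* loses in its canonical directions. Write $d=d_1$, and let $m$ be the error degrees of freedom of the reduced model.
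\begin{enumerate}[(1)]
\item The price is zero if and only if $d\leq\nu/(\nu+m)$. In that case the ordinary $F$-test in the reduced model is itself a level-$\alpha$ test of the Type III* hypothesis, for interactions of any size (Proposition \ref{threshold}).
\item If randomized tests are allowed, the price is at most $C_\alpha d^2$ in every design and at every point of the reduced model (Proposition \ref{quadratic}). The exponent cannot be improved. The Type III* $F$-test can lose a multiple of $d$.
\item As an effective number $D^2$ of degrees of freedom grows, the best average power has an explicit limit, attained by a ratio of two quadratic forms (Proposition \ref{envelope}).
\item Whenever the two sums of squares differ, the Type III* $F$-test is dominated on the reduced model by an exact test that uses the same $F$ table (Proposition \ref{dominate}).
\end{enumerate}

The aim of doing well in a submodel while remaining protected outside it goes back to \citet{Hodges1952}; see also \citet{Bickel1984}. The closest earlier work appears to be that of \citet{Kabaila2009}, who computed confidence intervals for one contrast that keep their coverage and are short when an interaction vanishes. \citet{Elliott2015} gave a general numerical method for bounding average power by least favorable null mixtures. The upper bound in Proposition \ref{envelope} uses that classical principle, with a mixture found in closed form. Tilting an exact test by information independent of the tested contrast is the idea of \citet{Hoff2022} and \citet{McCormack2022}, following \citet{Pratt1963}. \citet{Moreira2003} and \citet{Sengupta2024} draw such information from a statistic that is sufficient under the hypothesis. The one-coordinate step in Proposition \ref{dominate} is of that kind; what is added is domination at every point of the reduced model, for any degrees of freedom and unknown variance. Computation of rejection rates of $F$-tests with omitted regressors is treated by \citet{Reiss2016}. The threshold, the quadratic bound, and the formula for the best power seem to be new.

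Notation follows \citet{LaMotte2024}. For a matrix $A$, $A\pr$, $\sp(A)$, and $\tr(A)$ are its transpose, column space, and trace. $\P_A$ is the orthogonal projection onto $\sp(A)$, and the same symbol is used with a subspace in place of $A$. The abbreviations SS, df, ncp, and iff stand for sum of squares, degrees of freedom, non-centrality parameter, and if and only if. The norm of a matrix is its operator norm, and $x_+=\max(x,0)$. $\Phi$ is the standard normal distribution function, and $\Phi(z_\alpha)=1-\alpha$.

$\chi^2_\nu(\lambda)$ denotes a chi-squared variable with $\nu$ df and ncp $\lambda$. It is distributed as $\chi^2_{\nu+2J}$ with $J$ Poisson with mean $\lambda/2$. It is also distributed as $\chi^2_\nu+\chi^2_0(\lambda)$, where the second term has mean $\lambda$ and variance $4\lambda$. Different chi-squared symbols in one expression are independent. A test is a measurable function $\phi(\y)$ with values in $[0,1]$. Two standard tools are used: the Neyman--Pearson lemma, and the fact that a test with constant null rejection probability $\alpha$ has conditional rejection probability $\alpha$ given a statistic that is complete and sufficient under the hypothesis \citep[Chapters 3 and 4]{Lehmann2005}.

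\section{Types II and III* in the General Linear Model}

Let $\y\sim N(\bm\mu,\sigma^2\id_n)$, with $\bm\mu\in\sp(X)$ and $\sigma>0$ unknown. Partition $X$ as $(X_0,X_1,X_2)$. In a dummy-variable model, $X_1$ belongs to the designated effect, $X_2$ to the effects that contain it, and $X_0$ to all others. Let the columns of $N_{01}$ be a basis of $\sp(X_0,X_1)^\perp\cap\sp(X)$, and let $X_{2*}=X_2X_2\pr N_{01}$. Define
\[
\cR=\sp(X_0,X_1)\quad\text{and}\quad \cN=\sp(X_0,X_{2*}).
\]
$\cR$ is the \emph{reduced model}, and $\bm\mu\in\cN$ is the Type III* hypothesis. When the target ANOVA effect is estimable, this hypothesis says exactly that the effect is zero \citep[Section 4]{LaMotte2024}.

The matrix $X_2\pr N_{01}$ has full column rank, so $N_{01}\pr X_{2*}$ is non-singular. Hence $\sp(X)$ is the direct sum of $\cR$ and $\sp(X_{2*})$, and
\begin{equation}\label{subspaces}
\cR+\cN=\sp(X),\qquad \cR\cap\cN=\sp(X_0).
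\end{equation}
No other property of the construction is needed below. In particular, empty cells and covariates are allowed.

Define the orthogonal projections
\[
P_2=\P_{\cR}-\P_{X_0},\qquad P_3=\P_X-\P_{\cN},\qquad Q=\P_{\cN}-\P_{X_0}.
\]
The Type II and Type III* SSs are $SS_2=\y\pr P_2\y$ and $SS_3=\y\pr P_3\y$. By (\ref{subspaces}) they have the same df, $\nu$. Let $SSE=\y\pr(\id-\P_X)\y$ have $k$ df, let $SSE_R=\y\pr(\id-\P_{\cR})\y$ have $m$ df, and put $n_0=\nu+m=n-\mathrm{rank}(X_0)$. The two $F$-statistics are
\[
F_2=\frac{SS_2/\nu}{SSE_R/m}\quad\text{and}\quad F_3=\frac{SS_3/\nu}{SSE/k}.
\]
\emph{Assume throughout that $\nu\geq1$, $k\geq1$, and $0<\alpha\leq0.05$.} Call a test \emph{valid} iff its rejection probability is at most $\alpha$ for every $\bm\mu\in\cN$ and every $\sigma$.

The benchmark for power is the \emph{$F_2$-test}, which rejects when $F_2$ exceeds $f_\alpha$, the upper $\alpha$ point of $F_{\nu,m}$. It is uniformly most powerful invariant in the reduced model. Packages usually divide $SS_2/\nu$ by $SSE/k$ instead. That version has no more power in $\cR$, so the benchmark used here is the more demanding one.

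Let $d=d_1\geq\cdots\geq d_\nu\geq0$ be the eigenvalues of $P_2QP_2$ on $\sp(P_2)$. Let $r$ be the number that are positive, and put $e_i=1-d_i$. The following is the usual canonical form for two subspaces.

\begin{propn}\label{canonical}
Every $e_i$ is positive. There are orthonormal bases $\{\bm v_i\}$ of $\sp(P_2)$ and $\{\bm a_i\}$ of $\sp(P_3)$, and vectors $\bm b_i\in\sp(Q)$, orthonormal for $i\leq r$ and $\bm0$ for $i>r$, such that
\[
\bm v_i=\sqrt{e_i}\,\bm a_i+\sqrt{d_i}\,\bm b_i,\qquad i=1,\ldots,\nu.
\]
\end{propn}

\pf Let the $\bm v_i$ be orthonormal eigenvectors for the $d_i$. If $d_i=1$, then $\bm v_i\in\cR\cap\cN=\sp(X_0)$, which is impossible. Because $\bm v_i=P_3\bm v_i+Q\bm v_i$ and $P_3Q=0$, the vectors $Q\bm v_i$ are orthogonal with squared lengths $d_i$, and the vectors $P_3\bm v_i$ are orthogonal with squared lengths $e_i$. Normalize those that are not $\bm0$. \epf

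If $\bm\mu\in\cR$ and $\zeta_i=\bm v_i\pr\bm\mu/\sigma$, then the ncps of $SS_2$ and $SS_3$ are $\sum\zeta_i^2$ and $\sum e_i\zeta_i^2$. Thus $d$ is the largest fraction of the ncp that Type III* loses in the reduced model, and $d=0$ iff $P_2=P_3$. If instead $\bm\mu\in\cN$ and $\bm\xi=Q\bm\mu/\sigma$, then the ncps of $SS_2$ and $SSE_R$ are
\begin{equation}\label{nullncp}
\ell=\sum_i d_i(\bm b_i\pr\bm\xi)^2\leq d\|\bm\xi\|^2\quad\text{and}\quad\|\bm\xi\|^2-\ell.
\end{equation}

\section{When Full Type II Power Is Attainable}

By (\ref{nullncp}), an interaction that satisfies the Type III* hypothesis can inflate both the numerator and the denominator of $F_2$. The next proposition compares the two effects.

\begin{propn}\label{doubly}
For $f>0$, let $\pi(\lambda_1,\lambda_2)=\Pr\{\chi^2_\nu(\lambda_1)/\nu>f\chi^2_m(\lambda_2)/m\}$.
\begin{enumerate}[(a)]
\item If $f\geq1+2/\nu$ and $\lambda_1/\nu\leq\lambda_2/m$, then $\pi(\lambda_1,\lambda_2)\leq\pi(0,0)$.
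\item If $\lambda_1/\nu>\lambda_2/m$, then $\pi(t\lambda_1,t\lambda_2)>\pi(0,0)$ for all small $t>0$.
\item $\Pr(F_{\nu,m}>1+2/\nu)>0.05$, so that $f_\alpha>1+2/\nu$.
\end{enumerate}
\end{propn}

\pf Put $a=\nu/2$, $b=m/2$, and $c=\nu f/(\nu f+m)$. Let $J_1$ and $J_2$ be independent Poisson variables with means $\lambda_1/2$ and $\lambda_2/2$. Then $\pi=1-\E\, I_c(a+J_1,b+J_2)$, where $I_c$ is the regularized incomplete beta function. With $T(p,q)=c^p(1-c)^q/B(p,q)$, it satisfies
\[
I_c(p+1,q)=I_c(p,q)-T(p,q)/p,\qquad I_c(p,q+1)=I_c(p,q)+T(p,q)/q.
\]
Differentiating the Poisson mixtures gives
\begin{equation}\label{partials}
2\frac{\partial\pi}{\partial\lambda_1}=\E\,\frac{T(a+J_1,b+J_2)}{a+J_1},\qquad
2\frac{\partial\pi}{\partial\lambda_2}=-\E\,\frac{T(a+J_1,b+J_2)}{b+J_2}.
\end{equation}
The derivative of $\pi(t\lambda_1,t\lambda_2)$ at $t=0$ is therefore $T(a,b)(\lambda_1/\nu-\lambda_2/m)$, which proves (b).

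Because $\pi$ increases with $\lambda_1$, (a) will follow if $\pi(\nu t,mt)$ is non-increasing in $t$. With $(a)_j=\Gamma(a+j)/\Gamma(a)$, define for $x>0$
\[
H_a(x)=\sum_{j\geq0}\frac{x^j}{j!\,(a)_j}\quad\text{and}\quad R_a(x)=\frac{H_{a+1}(x)}{H_a(x)}.
\]
In (\ref{partials}), write $\Gamma(a+b+J_1+J_2)$ as a gamma integral, and sum over $J_1$ and $J_2$ using $a/(a+j)=(a)_j/(a+1)_j$. With $x_1=actw$ and $x_2=b(1-c)tw$, this shows that $\frac{d}{dt}\pi(\nu t,mt)$ is a positive multiple of
\begin{equation}\label{integral}
\int_0^\infty w^{a+b-1}e^{-w}H_a(x_1)H_b(x_2)\,[R_a(x_1)-R_b(x_2)]\,dw.
\end{equation}

The integrand is controlled by the bounds
\begin{equation}\label{amos}
\frac{x}{a(a+1)}\leq\frac{1-R_a(x)}{R_a(x)^2}\leq\frac{x}{a^2},
\end{equation}
which are Bessel-ratio bounds of the kind given by \citet{Amos1974}. To verify them, let $J$ have probabilities proportional to the terms of $H_a(x)$. Then $R_a=\E[a/(a+J)]$, and
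\[
\frac{H_{a+2}}{H_a}=\E\left[\frac{a}{a+J}\cdot\frac{a+1}{a+1+J}\right]\geq\E\left[\left(\frac{a}{a+J}\right)^2\right]\geq R_a^2.
\]
Also $x\,dR_a/dx=\mathrm{Cov}(J,a/(a+J))\leq0$. Since $dH_a/dx=H_{a+1}/a$, this says that $H_{a+2}/H_a\leq(a+1)R_a^2/a$. Now (\ref{amos}) follows from the termwise identity $H_a-H_{a+1}=xH_{a+2}/[a(a+1)]$.

The condition $f\geq1+2/\nu$ is the same as $c/(a+1)\geq(1-c)/b$. Therefore
\[
\frac{1-R_a(x_1)}{R_a(x_1)^2}\geq\frac{ctw}{a+1}\geq\frac{(1-c)tw}{b}\geq\frac{1-R_b(x_2)}{R_b(x_2)^2}.
\]
The function $(1-R)/R^2$ decreases on $(0,1]$, so $R_a(x_1)\leq R_b(x_2)$. Thus (\ref{integral}) is not positive, and (a) is proved.

For (c) with $\nu=1$, the survival function of $\chi^2_1$ is convex, and Jensen's inequality gives $\Pr(F_{1,m}>3)\geq\Pr(\chi^2_1>3)>0.08$. For $\nu\geq2$, the density of $\chi^2_\nu$ is log-concave. Hence $\Pr(\chi^2_\nu>\nu)\geq e^{-1}$, and the hazard rate is at most its limit $1/2$. So $\Pr(\chi^2_\nu>\nu+2)\geq e^{-2}$. Because $\Pr(\chi^2_m\leq m)\geq1/2$, the probability in (c) is at least $e^{-2}/2>0.06$. \epf

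\begin{propn}\label{threshold}
The following are equivalent.
\begin{enumerate}[(a)]
\item $d\leq\nu/n_0$.
\item The $F_2$-test is valid.
\item Some valid test has at least the rejection probability of the $F_2$-test for every $\bm\mu\in\cR$ and every $\sigma$.
\end{enumerate}
\end{propn}

\pf Under (a), the ncps in (\ref{nullncp}) satisfy
\[
\ell/\nu\leq\|\bm\xi\|^2/n_0\leq(\|\bm\xi\|^2-\ell)/m,
\]
and (b) follows from Proposition \ref{doubly}(a) and (c). If (a) fails, then $d/\nu>(1-d)/m$. By Proposition \ref{doubly}(b), the $F_2$-test then rejects with probability greater than $\alpha$ when $\bm\xi$ is a small non-zero multiple of $\bm b_1$. Thus (a) and (b) are equivalent, and (b) clearly implies (c).

Suppose that $\phi$ satisfies (c). On $\sp(X_0)=\cR\cap\cN$ its rejection probability is exactly $\alpha$. By completeness, its conditional rejection probability there, given $\P_{X_0}\y$ and $SS_2+SSE_R$, is $\alpha$ too. The distribution $N(\bm0,\id+P_2)$ is a mixture of distributions in the reduced model, so $\phi$ has at least the power of the $F_2$-test against it. Its density relative to $N(\bm0,\id)$ is proportional to $\exp(SS_2/4)$, which is strictly increasing in $F_2$ when $SS_2+SSE_R$ is fixed. By the uniqueness part of the Neyman--Pearson lemma, applied conditionally, $\phi$ equals the $F_2$-test almost everywhere. Hence (b) holds. \epf

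The threshold does not depend on $\alpha$, and it can be checked from $X$ before any responses are seen. Pooling is essential. If $d>0$ and the denominator is $SSE/k$, the Type II test has size 1 on $\cN$, as is seen by letting $\bm\xi$ grow along $\bm b_1$.

\section{What Validity Costs in Other Designs}

Above the threshold some power must be given up. The first result bounds the amount, with a constant that does not depend on the df or on the size of the effect.

\begin{propn}\label{quadratic}
There is a constant $C_\alpha$, depending only on $\alpha$, with the following property. In every model there is a valid test, possibly randomized, whose power at every $\bm\mu\in\cR$ and every $\sigma$ is at least that of the $F_2$-test minus $C_\alpha d^2$.
\end{propn}

\pf Constants $K\geq4$ and $d_0\leq\min(1/20,1/K)$, depending only on $\alpha$, are chosen below. If $d\geq d_0$, the assertion holds with any $C_\alpha\geq d_0^{-2}$. By Proposition \ref{threshold}, it remains to treat $\nu/n_0<d<d_0$. The letter $C$ denotes constants that depend only on $\alpha$ and $K$.

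\medskip\noindent\emph{The test.} For $i\leq r$, the vectors $\bm w_i=\sqrt{e_i}\,\bm b_i-\sqrt{d_i}\,\bm a_i$ are orthonormal and orthogonal to $\cR$. Split $SSE_R$ into $S_w=\sum_{i\leq r}(\bm w_i\pr\y)^2$, with $r$ df, and a remainder $S_p$, with $p=m-r$ df. Note that $p\geq n_0-2\nu\geq\nu/(2d)\geq10\nu$.

The $F_2$-test rejects when $SS_2>c_0(S_w+S_p)$, where $c_0=\nu f_\alpha/m$. Consider instead the test that rejects when
\begin{equation}\label{weighted}
SS_2>\gamma S_w+cS_p,\qquad\text{where }\gamma=Kd\text{ and }\gamma r+cp=\nu f_\alpha.
\end{equation}
Here $c>0$, because $\gamma<1<f_\alpha$. Both tests are scale invariant, so take $\sigma=1$.

\medskip\noindent\emph{Uniform bounds.} Since $m\geq10\nu$, $F_{\nu,m}$ has mean at most $1+1/(4\nu)$ and variance at most $6/\nu$. By Chebyshev's inequality, $x_0=\sqrt\nu(f_\alpha-1)$ lies in $(0,\bar x]$, where $\bar x=1+\sqrt{6/\alpha}$. Define
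\[
\Psi_\lambda(x)=\Pr\{\chi^2_\nu(\lambda)>\nu+x\sqrt\nu\}.
\]
On the interval $[-\frac12,\bar x+\frac12]$, the first four derivatives of $\Psi_\lambda$ are bounded uniformly in $\nu$ and $\lambda$. For $\nu\geq9$ this follows by Fourier inversion: the characteristic function of $\chi^2_\nu(\lambda)/\sqrt\nu$ at $u$ has modulus at most $(1+4u^2/\nu)^{-\nu/4}\leq(1+4u^2/9)^{-9/4}$. For $\nu\leq8$, write
\[
1-\Psi_\lambda(x)=\rho^\nu\int_{\|\bm v\|\leq1}\varphi(\rho\bm v-\bm\zeta)\,d\bm v,
\]
where $\rho^2=\nu+x\sqrt\nu\geq\frac12$, $\|\bm\zeta\|^2=\lambda$, and $\varphi$ is the standard normal density on $\Re^\nu$, each of whose derivatives is bounded.

On the same interval, $-d\Psi_0/dx\geq c_1$ for a constant $c_1>0$ depending only on $\alpha$. Indeed, this density is positive and continuous for each $\nu$, and it converges uniformly on the interval to the $N(0,2)$ density as $\nu\to\infty$.

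\medskip\noindent\emph{Power.} At a point of $\cR$ where $SS_2$ has ncp $\lambda$, the powers of the two tests are $\E\Psi_\lambda(\Theta_0)$ and $\E\Psi_\lambda(\Theta_1)$, with
\[
\Theta_0=\frac{c_0\chi^2_m-\nu}{\sqrt\nu},\qquad\Theta_1=\frac{\gamma\chi^2_r+c\chi^2_p-\nu}{\sqrt\nu}.
\]
Both have mean $x_0$. The coefficients $c_0$, $c$, and $\gamma$ are at most $Cd$. For $j=2,3,4$, the $j$-th cumulant of $\Theta_1$ is
\[
2^{j-1}(j-1)!\,(\gamma^jr+c^jp)\,\nu^{-j/2}\leq Cd^{j-1},
\]
and the same bound holds for $\Theta_0$. So the third and fourth central moments of both are at most $Cd^2$. Further, because $p(c-c_0)=r(c_0-\gamma)$,
\[
0\leq\var(\Theta_1)-\var(\Theta_0)=\frac{2r}{\nu}(\gamma-c_0)^2\Big(1+\frac rp\Big)\leq Cd^2.
\]
For all real $x$, $\Psi_\lambda(x)$ differs from its cubic Taylor polynomial at $x_0$ by at most $C(x-x_0)^4$. This uses the derivative bounds when $|x-x_0|\leq\frac12$, and also $0\leq\Psi_\lambda\leq1$ otherwise. Therefore
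\begin{equation}\label{close}
|\E\Psi_\lambda(\Theta_1)-\E\Psi_\lambda(\Theta_0)|\leq Cd^2\quad\text{for all }\lambda\geq0.
\end{equation}

\medskip\noindent\emph{Level.} Let $\bm\mu\in\cN$. The ncps of $SS_2$ and $S_w$ are $\ell$ and $\Lambda=\sum e_i(\bm b_i\pr\bm\xi)^2$, and $\ell\leq2d\Lambda$. Setting the ncp of $S_p$ to zero can only increase the probability of (\ref{weighted}). That probability is therefore at most $\E\Psi_0(\Theta_1-W)$, where
\[
W=[\chi^2_0(\ell)-\gamma\chi^2_0(\Lambda)]/\sqrt\nu
\]
is independent of $\Theta_1$. With $t=\gamma\Lambda/\sqrt\nu$ and $\eta=8/K+4Kd_0$,
\[
-t\leq\E W\leq-t/2\quad\text{and}\quad\var(W)\leq\eta t.
\]

Fix $\theta$ with $|\theta-x_0|\leq\frac14$. The function $\Psi_0(\theta-w)$ exceeds its tangent line at $w=0$ by at most $C_1w^2$ for all real $w$, where $C_1$ depends only on $\alpha$. Put $t_0=\min\{1,c_1/(4C_1)\}$. If $t\leq t_0$, then
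\[
\E\Psi_0(\theta-W)-\Psi_0(\theta)\leq-c_1t/2+C_1(t^2+\eta t).
\]
If $t>t_0$, then $\Pr(W>-t_0/4)\leq16\eta/t_0$ by Chebyshev's inequality, and so
\[
\E\Psi_0(\theta-W)-\Psi_0(\theta)\leq-c_1t_0/4+16\eta/t_0.
\]
Neither $c_1$ nor $t_0$ depends on $K$. Choose $K$, and then $d_0$, so that $\eta\leq\min(t_0,c_1t_0^2/64)$. Then neither right-hand side is positive. By (\ref{close}) at $\lambda=0$ and the fourth-moment bound, the size of (\ref{weighted}) is at most
\[
\E\Psi_0(\Theta_1)+\Pr(|\Theta_1-x_0|>\tfrac14)\leq\alpha+Cd^2.
\]
Multiplying the test by $\alpha/(\alpha+Cd^2)$ makes it valid and lowers its power by at most $Cd^2/\alpha$. Together with (\ref{close}), this completes the proof. \epf

With many df the price can be found exactly. Power will be averaged over independent $N(0,\tau)$ values of $\zeta_1,\ldots,\zeta_\nu$, which treats alike all effects with the same Type II ncp. Accordingly, define the \emph{average power} of $\phi$ to be
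\[
\bar\pi(\phi,\tau)=\inf\big\{\E\phi(\y):\ \y\sim N(\bm\mu_0,\sigma^2(\id+\tau P_2)),\ \bm\mu_0\in\sp(X_0),\ \sigma>0\big\}.
\]
The governing quantity is
\begin{equation}\label{D}
D^2=\min_{0\leq s\leq1}\Big\{\nu(1-s)^2+ms^2-\sum_{i=1}^\nu(d_i-s)_+^2\Big\}.
\end{equation}
Half the derivative of the expression in braces is $n_0s-\nu+\sum(d_i-s)_+$. It is strictly increasing, negative at $0$, and non-negative at $\nu/n_0$. From here on, $s$ denotes its unique zero, which is the minimizer. Define
\[
B=\sum_i(d_i-s)_+\bm b_i\bm b_i\pr,\qquad A=P_2-s(\id-\P_{X_0})-B,\qquad T=\frac{D}{\sqrt2}\cdot\frac{\y\pr A\y}{\y\pr A^2\y}.
\]

\begin{propn}\label{envelope}
Consider any sequence of models and values of $\tau$ such that $D\to\infty$ and $\tau D\to t\in(0,\infty)$. Then
\begin{equation}\label{limit}
\sup_{\phi\text{ valid}}\bar\pi(\phi,\tau)\ \longrightarrow\ \Phi\big(t/\sqrt2-z_\alpha\big).
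\end{equation}
The limit is attained by the test that rejects when $T$ exceeds its smallest valid critical value. That test does not depend on $\tau$.
\end{propn}

\pf The equation for $s$ says that $\tr(A)=0$. Since $QP_2Q=\sum d_i\bm b_i\bm b_i\pr$,
\[
QAQ=\sum_i\min(d_i,s)\,\bm b_i\bm b_i\pr-sQ.
\]
Hence $\bm\xi\pr A\bm\xi\leq0$ for $\bm\xi\in\sp(Q)$, and $\tr(AB)=0$. It follows that
\[
\tr(AP_2)=\tr(A^2)=\tr[(A+B)^2]-\tr(B^2)=D^2.
\]
Also $AX_0=0$, and $\|A\|\leq1$ because $A$ is the difference of two symmetric matrices with eigenvalues in $[0,1]$. Note that $\tau\to0$.

\medskip\noindent\emph{Upper bound.} Let
\[
\Sigma_0=(1+\tau s)\id+\tau B\quad\text{and}\quad\Sigma_1=\id+\tau P_2+\tau s\P_{X_0}=\Sigma_0+\tau A.
\]
$N(\bm0,\Sigma_0)$ is a mixture of distributions with $\bm\mu\in\cN$ and $\sigma^2=1+\tau s$. A valid $\phi$ therefore has expectation at most $\alpha$ under it. $N(\bm0,\Sigma_1)$ is a mixture over $\bm\mu_0$ of distributions in the definition of $\bar\pi$, so $\phi$ has expectation at least $\bar\pi(\phi,\tau)$ under it.

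The eigenvalues of $\Sigma_0$ lie in $[1,1+\tau]$. Thus the eigenvalues $\epsilon_j$ of $\tau\Sigma_0^{-1/2}A\Sigma_0^{-1/2}$ satisfy $\max|\epsilon_j|\leq\tau$ and $\sum\epsilon_j^2\to t^2$. With independent standard normal $Z_j$, the log likelihood ratio of $\Sigma_1$ to $\Sigma_0$ is distributed as
\[
\frac12\sum_j\Big[\frac{\epsilon_jZ_j^2}{1+\epsilon_j}-\log(1+\epsilon_j)\Big]\quad\text{and}\quad\frac12\sum_j\big[\epsilon_jZ_j^2-\log(1+\epsilon_j)\big]
\]
under $\Sigma_0$ and $\Sigma_1$, respectively. By Lyapunov's theorem these converge to $N(-t^2/4,t^2/2)$ and $N(t^2/4,t^2/2)$. So the power of the Neyman--Pearson test, which bounds $\bar\pi(\phi,\tau)$, tends to $\Phi(t/\sqrt2-z_\alpha)$.

\medskip\noindent\emph{Attainment.} Take $\sigma=1$, fix $z>z_\alpha$, and let $\epsilon=\sqrt2z/D$ and $M=(\id-\epsilon A)A$. Then $T>z$ iff $\y\pr M\y>0$. At any $\bm\mu\in\cN$, with $\bm\xi=Q\bm\mu$, the cumulants of $\y\pr M\y$ are
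\[
\kappa_j=2^{j-1}(j-1)!\,[\tr(M^j)+j\,\bm\xi\pr M^j\bm\xi].
\]
Put $v=\|A\bm\xi\|^2$. Then $\kappa_1\leq-\epsilon(D^2+v)$, and, once $\epsilon<1$, the ratio $\kappa_2/(2D^2+4v)$ lies between $(1-\epsilon)^2$ and $(1+\epsilon)^2$. Therefore
\[
\frac{-\kappa_1}{\sqrt{\kappa_2}}\geq\frac{z}{1+\epsilon}\cdot\frac{1+v/D^2}{\sqrt{1+2v/D^2}}\geq\frac{z}{1+\epsilon}.
\]
Because $\|M\|\leq2$, the ratio $|\kappa_j|/\kappa_2$ is bounded for each $j\geq3$, while $\kappa_2\to\infty$. Hence the standardized form is asymptotically normal along every sequence of null points. The size of $\{T>z\}$ thus has upper limit at most $1-\Phi(z)<\alpha$, and the smallest valid critical value is eventually at most $z$.

Under $N(\bm\mu_0,\id+\tau P_2)$, the distribution of $\y\pr M\y$ does not depend on $\bm\mu_0$. Its mean is
\[
-\epsilon D^2+\tau D^2-\tau\epsilon\,\tr(A^2P_2)=D[t-\sqrt2z+o(1)],
\]
and its variance is $2D^2[1+o(1)]$. It is asymptotically normal by the same cumulant bound. So $\Pr(T>z)\to\Phi(t/\sqrt2-z)$. Let $z$ decrease to $z_\alpha$. \epf

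For comparison, under the averaging distribution $F_2$ is distributed as $(1+\tau)F_{\nu,m}$. As $\nu,m\to\infty$, its average power has the limit in (\ref{limit}) with $D^2$ replaced by $D_2^2=\nu m/n_0$. Thus $D/D_2$ is the efficiency of the best valid test: it is the ratio of the values of $\tau$ at which the $F_2$-test and that test reach the same limiting power.

By (\ref{D}), $D$ is non-increasing in each $d_i$. If all the $d_i$ equal $d$ and $d>\nu/n_0$, then $s=\nu(1-d)/m$. Substitution gives, in every model,
\begin{equation}\label{efficiency}
1\geq\frac{D^2}{D_2^2}\geq1-\Big[\frac{(n_0d-\nu)_+}{m}\Big]^2\geq1-d^2,
\end{equation}
where the middle inequality is an equality when the $d_i$ are equal. In particular, $D\to\infty$ whenever $\nu,m\to\infty$ with $d$ bounded away from 1.

\section{An Exact Improvement on the Type III* $F$-Statistic}

The construction in this section needs no limit, no randomization, and no new table. Fix the bases in Proposition \ref{canonical} before observing $\y$. For $i=1,\ldots,\nu$, let $x_i=\bm a_i\pr\y$ and $u_i=\bm b_i\pr\y$, and define
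\[
\rho_i=\Big(SSE+\sum_{j\geq i}x_j^2\Big)^{1/2},\qquad\omega_i=\frac{x_i}{\rho_i},\qquad t_i=\sqrt{\frac{d_i}{e_i}}\,\frac{u_i}{\rho_i}.
\]
Then $\bm v_i\pr\y=\sqrt{e_i}\,\rho_i(\omega_i+t_i)$, and a telescoping product gives
\begin{equation}\label{product}
1+\nu F_3/k=\prod_{i=1}^\nu(1-\omega_i^2)^{-1}.
\end{equation}
Type III* judges the $i$-th coordinate by $|\omega_i|$, and Type II judges it by $|\omega_i+t_i|$. The plan is to use the second ordering on the scale of the first.

Let $G_i$ be the distribution on $(-1,1)$ with density proportional to $(1-\omega^2)^{(k+\nu-i-2)/2}$. It is that of one coordinate of a uniform unit vector in $k+\nu-i+1$ dimensions. Choose a constant $g\in(0,1]$. If $|\omega_i|\geq g$, put $q_i=|\omega_i|$. Otherwise define $q_i\in[0,g)$ by
\[
G_i\{\omega:|\omega|\leq q_i\}=G_i\{\omega:|\omega|<g,\ |\omega+t_i|\leq|\omega_i+t_i|\}.
\]
Finally, define $F^\dagger$ by
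\[
1+\nu F^\dagger/k=\prod_{i=1}^\nu(1-q_i^2)^{-1}.
\]

\begin{propn}\label{dominate}
In every model the following hold.
\begin{enumerate}[(a)]
\item If $\bm\mu\in\cN$, then $F^\dagger$ has exactly the central $F_{\nu,k}$ distribution.
\item If $\bm\mu\in\cR$, then $\Pr(F^\dagger>f)\geq\Pr(F_3>f)$ for every $f>0$. The inequality is strict if $\bm\mu\pr P_2\bm\mu>\bm\mu\pr P_3\bm\mu$ and $g^2>\nu f/(\nu f+k)$. The last condition always holds for $g=1$.
\item $k+\nu F^\dagger\geq(1-g^2)^\nu(k+\nu F_3)$. Hence, if $g<1$, then $\Pr(F^\dagger>f)\to1$ as $\bm\mu\pr P_3\bm\mu/\sigma^2\to\infty$, uniformly over $\bm\mu\in\sp(X)$ and $\sigma$.
\end{enumerate}
\end{propn}

\pf Take $\sigma=1$. If $\bm\mu\in\cN$, then the $x_i$ and the $k$ residual coordinates are independent standard normal variables, independent of $\bm u=(u_i)$. So $\bm u,\rho_1,\omega_1,\ldots,\omega_\nu$ are independent, with $\omega_i\sim G_i$. Given $\bm u,\rho_1,\omega_1,\ldots,\omega_{i-1}$, the values $t_i$ and $q_1,\ldots,q_{i-1}$ are fixed. By the probability integral transformation on $(-g,g)$, the conditional distribution of $q_i$ is that of $|\omega_i|$. Thus $(q_i)$ and $(|\omega_i|)$ have the same joint distribution, which proves (a).

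For (b), the statistics do not depend on $\P_{X_0}\y$, so let $\bm\mu=\sum\zeta_j\bm v_j$. Define $F^{(i)}$ by replacing $\omega_1,\ldots,\omega_i$ with $q_1,\ldots,q_i$ in (\ref{product}). Then $F^{(0)}=F_3$ and $F^{(\nu)}=F^\dagger$. Fix $i$, and let $\Delta$ be the indicator of $F^{(i)}>f$ minus the indicator of $F^{(i-1)}>f$. It will be shown that $\E\Delta\geq0$.

Let $\E_0$ denote expectation at $\bm\mu=\bm0$, and let $z_j=\bm v_j\pr\y=\sqrt{e_j}x_j+\sqrt{d_j}u_j$. The likelihood ratio is $\exp(\sum\zeta_jz_j-\|\bm\zeta\|^2/2)$. Now $\Delta$ is unchanged when any pair $(x_j,u_j)$ changes sign. For $j>i$, it is also unchanged when $x_j$ alone changes sign. Averaging over these changes gives
\[
e^{\|\bm\zeta\|^2/2}\,\E\Delta=\E_0\Big[\Delta\prod_{j\leq i}\cosh(\zeta_jz_j)\prod_{j>i}\cosh(\zeta_j\sqrt{e_j}x_j)\cosh(\zeta_j\sqrt{d_j}u_j)\Big].
\]

Condition on $\bm u$, $\rho_1$, and all $\omega_j$ with $j\neq i$, and write $\omega$ for $\omega_i$. This fixes $\rho_i$ and $t_i$, and it fixes $z_j$ and $q_j$ for $j<i$. For $j>i$, $|x_j|$ is a fixed multiple of $\sqrt{1-\omega^2}$. The conditional expectation is therefore
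\[
\int\Delta(\omega)\,w(|\omega|)\,L(\omega)\,dG_i(\omega),\qquad L(\omega)=\cosh[\zeta_i\sqrt{e_i}\rho_i(\omega+t_i)],
\]
where $w$ is positive and non-increasing.

Let $\Pi\geq1$ be the product of the $\nu-1$ factors common to $F^{(i)}$ and $F^{(i-1)}$, and let $h=1-k\Pi/(k+\nu f)$. Then $\Delta$ is the indicator of $q_i^2>h$ minus the indicator of $\omega^2>h$. It vanishes almost everywhere unless $0<h<g^2$. In that case $\Delta\geq0$ where $\omega^2\leq h$, and $\Delta\leq0$ elsewhere, so
\begin{equation}\label{twosteps}
\int\Delta\,wL\,dG_i\geq w(\sqrt h)\int\Delta\,L\,dG_i.
\end{equation}
Outside $(-g,g)$, $\Delta=0$. Inside, $\{q_i^2>h\}$ is a set of the form $\{|\omega+t_i|>b\}$, with the same $G_i$-measure as $\{h<\omega^2<g^2\}$. Since $L$ is non-decreasing in $|\omega+t_i|$, the Neyman--Pearson lemma shows that the right side of (\ref{twosteps}) is non-negative. Summing over $i$ gives the inequality in (b).

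If $\bm\mu\pr P_2\bm\mu>\bm\mu\pr P_3\bm\mu$, then $d_i\zeta_i^2>0$ for some $i$. For that $i$, $L$ is strictly increasing in $|\omega+t_i|$, and $t_i\neq0$ almost surely. When $0<h<g^2$, the interval $(-g,g)\cap[-t_i-b,-t_i+b]$ then differs from $[-\sqrt h,\sqrt h]$ on a set of positive measure. So the right side of (\ref{twosteps}) is positive. If $g^2>\nu f/(\nu f+k)$, then $0<h<g^2$ whenever $\Pi$ is close enough to 1. That event has positive probability, and strictness follows.

For (c), $1-q_i^2\leq(1-\omega_i^2)/(1-g^2)$ for every $i$ when $g<1$. Multiply these inequalities, and recall that $F_3$ is non-central $F$ with ncp $\bm\mu\pr P_3\bm\mu/\sigma^2$. \epf

When $\nu=1$ and $g=1$, the $F^\dagger$-test rejects for large $SS_2$ conditionally on $(\P_{\cN}\y,\rho_1)$, which is complete and sufficient under the hypothesis. The average of the densities at $\bm\mu_0\pm\sigma\zeta\bm v_1$, relative to that at $\bm\mu_0\in\sp(X_0)$, increases with $SS_2$. So this test maximizes the average of the powers at those two points among all tests with constant null rejection probability $\alpha$, simultaneously for all $\bm\mu_0$, $\zeta$, and $\sigma$.

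\section{Summary, Two Examples, and Conclusion}

The eigenvalues of $P_2QP_2$ determine how much conflict there is between Type III* validity and Type II power. At levels up to $0.05$, there is none if the largest is at most $\nu/n_0$, because the reduced-model $F$-test is then valid. Otherwise no valid test matches that test throughout the reduced model. The loss can be held to order $d^2$, and its limiting effect on average power is given by (\ref{D}) and (\ref{limit}).

As a first example, let factor A have $a$ levels and factor B have two, with $n_j$ observations in each cell at level $j$ of B. The Type III* hypothesis for A is that the unweighted row means are equal. In the additive model, row effects $\bm\theta$ that sum to zero give ncps $(n_1+n_2)\|\bm\theta\|^2/\sigma^2$ for $SS_2$ and $4\|\bm\theta\|^2/[\sigma^2(1/n_1+1/n_2)]$ for $SS_3$. Hence
\[
d_1=\cdots=d_\nu=\Big(\frac{n_1-n_2}{n_1+n_2}\Big)^2,\qquad\frac{\nu}{n_0}=\frac{a-1}{a(n_1+n_2)-2}.
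\]
With $(n_1,n_2)=(4,2)$, the additive-model $F$-test is a valid test of equal unweighted row means for every $a\geq3$, though not for $a=2$.

Under the averaging distribution, $F_3$ here is distributed as $[1+\tau(1-d)]F_{\nu,k}$. If $n_1+n_2>2$, its average power as $a\to\infty$ has the limit in (\ref{limit}) with $D^2$ replaced by $D_3^2=(1-d)^2\nu k/(\nu+k)$. Table \ref{table} compares its efficiency with the best possible, from (\ref{efficiency}). At $(9,3)$, the Type III* $F$-test gives up about 25 percent in efficiency, where less than 2 percent is necessary.

\begin{table}[ht]
\begin{center}
\begin{tabular}{|c|cc|cc|}\hline
$(n_1,n_2)$ & $d$ & $\nu/n_0$ & Type III*, $D_3/D_2$ & Best valid, $D/D_2$\\\hline
$(4,2)$ & 0.111 & 0.167 & 0.871 & 1.000\\
$(3,1)$ & 0.250 & 0.250 & 0.707 & 1.000\\
$(9,3)$ & 0.250 & 0.083 & 0.747 & 0.983\\
$(9,1)$ & 0.640 & 0.100 & 0.358 & 0.800\\
$(19,1)$ & 0.810 & 0.050 & 0.190 & 0.600\\\hline
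\end{tabular}
\end{center}
\caption{Efficiencies relative to the additive-model $F$-test for A effects in an $a\times2$ layout. Entries are limits as $a\to\infty$.}\label{table}
\end{table}

This example also shows that the exponent in Proposition \ref{quadratic} is sharp. Let $a$, $n_1$, and $n_2$ grow with $n_1/n_2$ fixed, and let $\tau D_2\to\sqrt2$. The limiting average powers of the $F_2$-test, the best valid test, and the $F_3$-test are
\[
\Phi(1-z_\alpha),\qquad\Phi\big(\sqrt{1-d^2}-z_\alpha\big),\qquad\Phi(1-d-z_\alpha).
\]
Let $c_\alpha$ be the standard normal density at $z_\alpha$. In the limit, every valid test falls short of the $F_2$-test by at least $c_\alpha d^2/2$ somewhere in the additive model. The $F_3$-test falls short by at least $c_\alpha d$.

As a second example, let $X$ be a regression matrix of full column rank. Then $\sp(X_{2*})=\sp(X_2)$, and the hypothesis is that the coefficients of $X_1$ vanish in the full regression. The positive $d_i$ are the squared partial canonical correlations between $X_1$ and $X_2$, given $X_0$. Suppose that $X_1$ is one column. By Proposition \ref{threshold}, its two-sided $t$-test, computed with $X_2$ omitted, keeps a level $\alpha\leq0.05$ for all values of the omitted coefficients iff the partial $R^2$ of $X_1$ on $X_2$ is at most $1/n_0$.

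These results have limits. Normality and constant variance are used throughout. With empty cells, validity refers to the whole Type III* hypothesis, including the contrasts that it adds to the estimable part of the ANOVA effect. Above the threshold, the exact finite-sample optimum among all valid tests is not determined here. No attempt was made to keep $C_\alpha$ small, and $F^\dagger$ is not claimed to attain (\ref{limit}).

Also, the $F_3$-test is admissible in the full model \citep{Wald1942}, so any gain in $\cR$ is paid for at some points outside it. The pooled tests, in particular, can have little power when interactions are large. Proposition \ref{dominate}(c) provides one safeguard. For another, take any valid $\phi$ and any $\epsilon\in(0,\alpha)$. Reject if $F_3$ is significant at level $\epsilon$, and otherwise reject with probability $(1-\epsilon/\alpha)\phi$. The resulting test is valid, loses at most $\epsilon/\alpha$ in power relative to $\phi$, and has power tending to 1 with the Type III* ncp.

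The debate over Types II and III has usually treated the choice of a hypothesis and the choice of a sum of squares as one decision. They can be made separately. One can insist on the Type III* hypothesis and, when $d$ is small, keep all or nearly all of the power that is the reason for preferring Type II.

\begin{thebibliography}{99}

\bibitem[Amos(1974)]{Amos1974}
Amos, D. E. (1974). Computation of modified Bessel functions and their ratios. \emph{Mathematics of Computation} 28, 239--251.

\bibitem[Bickel(1984)]{Bickel1984}
Bickel, P. J. (1984). Parametric robustness: small biases can be worthwhile. \emph{Annals of Statistics} 12, 864--879.

\bibitem[Elliott et al.(2015)]{Elliott2015}
Elliott, G., U. K. M\"uller, and M. W. Watson (2015). Nearly optimal tests when a nuisance parameter is present under the null hypothesis. \emph{Econometrica} 83, 771--811.

\bibitem[Goodnight(1976)]{Goodnight1976}
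Goodnight, J. H. (1976). The General Linear Models procedure. In \emph{Proceedings of the First International SAS User's Group}. Cary, NC: SAS Institute.

\bibitem[Hodges and Lehmann(1952)]{Hodges1952}
Hodges, J. L. and E. L. Lehmann (1952). The use of previous experience in reaching statistical decisions. \emph{Annals of Mathematical Statistics} 23, 396--407.

\bibitem[Hoff(2022)]{Hoff2022}
Hoff, P. (2022). Smaller $p$-values via indirect information. \emph{Journal of the American Statistical Association} 117, 1254--1269.

\bibitem[Kabaila and Giri(2009)]{Kabaila2009}
Kabaila, P. and K. Giri (2009). Confidence intervals in regression utilizing prior information. \emph{Journal of Statistical Planning and Inference} 139, 3419--3429. arXiv:0711.3236.

\bibitem[LaMotte(2020)]{LaMotte2020}
LaMotte, L. R. (2020). A formula for Type III sums of squares. \emph{Communications in Statistics -- Theory and Methods} 49. arXiv:1804.00545.

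\bibitem[LaMotte(2024)]{LaMotte2024}
LaMotte, L. R. (2024). Essential properties of Type III* methods. arXiv preprint, February 2024.

\bibitem[Langsrud(2003)]{Langsrud2003}
Langsrud, \O. (2003). ANOVA for unbalanced data: Use Type II instead of Type III sums of squares. \emph{Statistics and Computing} 13, 163--167.

\bibitem[Lehmann and Romano(2005)]{Lehmann2005}
Lehmann, E. L. and J. P. Romano (2005). \emph{Testing Statistical Hypotheses}, 3rd ed. New York: Springer.

\bibitem[McCormack and Hoff(2022)]{McCormack2022}
McCormack, A. and P. Hoff (2022). Tests of linear hypotheses using indirect information. arXiv:2203.12732.

\bibitem[Moreira(2003)]{Moreira2003}
Moreira, M. J. (2003). A conditional likelihood ratio test for structural models. \emph{Econometrica} 71, 1027--1048.

\bibitem[Nelder(1977)]{Nelder1977}
Nelder, J. A. (1977). A reformulation of linear models (with discussion). \emph{Journal of the Royal Statistical Society, Series A} 140, 48--77.

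\bibitem[Pratt(1963)]{Pratt1963}
Pratt, J. W. (1963). Shorter confidence intervals for the mean of a normal distribution with known variance. \emph{Annals of Mathematical Statistics} 34, 574--586.

\bibitem[Reiss(2016)]{Reiss2016}
Reiss, P. C. (2016). Finite sample distributions of some common regression tests. Working paper, Stanford University.

\bibitem[Sengupta and Janson(2024)]{Sengupta2024}
Sengupta, S. and L. Janson (2024). The $\ell$-test: leveraging sparsity in the Gaussian linear model for improved inference. arXiv preprint.

\bibitem[Venables(2000)]{Venables2000}
Venables, W. N. (2000). Exegeses on linear models. Paper presented to the S-PLUS Users' Conference, Washington, DC, 1998.

\bibitem[Wald(1942)]{Wald1942}
Wald, A. (1942). On the power function of the analysis of variance test. \emph{Annals of Mathematical Statistics} 13, 434--439.

\bibitem[Yates(1934)]{Yates1934}
Yates, F. (1934). The analysis of multiple classifications with unequal numbers in the different classes. \emph{Journal of the American Statistical Association} 29, 51--66.

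\end{thebibliography}
\end{document}
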